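\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\qed{\hfill\ensuremath{\Box}}

\begin{document}

\title{When does inhomogeneity speed up the bioremediation\\ of a water resource?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a uniformly polluted water resource, treated by a side bioreactor
at quasi-steady state, and compare the minimal treatment time of compartments
in series with that of a perfectly mixed resource of the same volume. The growth
law is smooth, increasing and concave, any flow rate up to washout is allowed,
and every compartment has to be brought down to a fixed level. We first prove
that the quotient of the two times decreases strictly with the ratio of the
initial concentration to that level. We then show that it passes the value one
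at a critical ratio lying between $4/3$ and $3.5128\ldots$, whatever the growth
law and the number and sizes of the compartments. Both constants are best
possible. We also determine the infimum of the critical ratio for each growth
law, and its supremum for each series of compartments.
\end{abstract}

\section{Introduction}

A polluted lake can be cleaned without adding bacteria to it: water is pumped
into a small bioreactor and sent back once the biomass has been removed. Fast
pumping treats much water poorly, and slow pumping treats little water well.
Gajardo, Harmand, Ram\'{\i}rez and Rapaport \cite{GHRR} solved the resulting
minimal-time problem for a perfectly mixed resource and for two compartments in
series. They noticed that the second resource can be the faster one to clean,
provided that it is polluted enough. Their argument \cite[Remark 1]{GHRR}
concerns constant flow rates and does not say how much pollution is needed.

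We ask here how polluted the resource has to be, when both resources are
operated optimally. One might expect the answer to vary without bound with the
bacteria and with the geometry. It does not: the critical ratio of initial to
prescribed concentration always lies between $4/3$ and $3.5128\ldots$

The model of \cite{GHRR} has since been extended to dead zones \cite{dead}, to
two patches coupled by diffusion \cite{RRR}, and to a controlled recirculation
\cite{RR}; see \cite{survey} for a review that includes hydrodynamic
simulations. These works are mainly devoted to optimal feedbacks for two zones,
and \cite{RRR} also bounds the minimal-time function of its model. The closest
threshold result we know is that of \cite{HRG}, where chemostats in series are
best above a certain input concentration. It concerns steady states, with
bacteria living in every tank, and involves no optimal control. To our
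knowledge, the following points are new, already for two compartments.
\begin{itemize}
\item[-] The comparison between the two minimal times changes only once,
because their quotient is monotonic (Proposition \ref{mono}).
\item[-] No series of compartments is faster than both the mixed resource and
plug flow (Proposition \ref{lower}). This gives the constant $4/3$.
\item[-] If a series of compartments needs no more pure water than the mixed
resource to be flushed to the prescribed level, then it is faster to treat for
\emph{every} growth law satisfying Assumption A1 below, and conversely
(Proposition \ref{upper}). This gives the constant $3.5128\ldots$
\end{itemize}

We use the model of \cite{GHRR} with $n\ge2$ compartments of volumes $p_iV$,
where $p_i>0$ and $\sum p_i=1$, and call $p=(p_1,\dots,p_n)$ a \emph{cascade}.
Water is drawn from compartment $1$ at flow rate $Q$ and returned to
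compartment $n$. The bioreactor has a volume $V_b$ that is small compared with
the compartments. It is taken at quasi-steady state, so that its output
concentration $u$ satisfies $Q=V_b\,\mu(u)$, where $\mu$ is the growth law. We
choose the time unit so that the factor $V_b/V$ disappears, and take the
prescribed level as the unit of concentration. The dynamics are then
\begin{equation}\label{model}
p_i\dot S_i=\mu(u)(S_{i+1}-S_i),\quad S_i(0)=r\qquad(i=1,\dots,n),
\qquad S_{n+1}=u,
\end{equation}
where $r>1$ is the \emph{pollution ratio}.\\

\noindent{\bf Assumption A1.} The function $\mu$ is $C^2$ on $[0,\infty)$, with
$\mu(0)=0$, $\mu'>0$ and $\mu''\le0$.\\

As in \cite{RRR}, the control is bounded by the concentration that feeds the
bioreactor, and the whole resource has to be cleaned. Thus a measurable control
is \emph{admissible} when $0<u\le S_1$, and the target is $\{\max_iS_i\le1\}$.
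The narrower constraint $u\le S_n$ used in \cite{GHRR} is treated in
Proposition \ref{narrow}, with an upper constant that we do not claim to be
sharp.\\

\noindent{\bf Problem:} Let $T(r)$ be the minimal time for (\ref{model}), and
$W(r)$ the minimal time for the mixed resource ($n=1$). Determine the ratios $r$
for which $T(r)<W(r)$. Section 2 puts the mixed case in a convenient form.
Section 3 gives the monotonicity and the lower bound. Section 4 locates the
critical ratio, and Section 5 draws practical rules.

\section{The perfectly mixed case}

Set $c=1/\mu$, which is convex and decreasing. For $s>0$, define
\[
G(s)=\max_{0<u<s}\mu(u)(s-u),\qquad W(s)=\int_1^s\frac{d\xi}{G(\xi)} .
\]
The maximizer $\hat u(s)$ is the optimal feedback for $n=1$
\cite[Proposition 2]{GHRR}, so $W(r)$ is indeed the minimal time. It solves
$s=u+\mu(u)/\mu'(u)$, and the right-hand side has derivative
$2-\mu\mu''/\mu'^2\ge2$. Hence $\hat u$ is $C^1$ and $0<\hat u'\le1/2$. As
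observed in \cite{RRR}, one has $G'=\mu(\hat u)$, so $W$ is increasing and
concave on $(0,\infty)$. The definition of $G$ gives
\begin{equation}\label{hj}
c(u)\ge(s-u)W'(s)\qquad(u,s>0).
\end{equation}

We shall describe the optimal control by means of a random variable.

\begin{lemma}\label{theta}
Under Assumption A1, for every $r>1$ there are $L_0>\ln r$, a continuous
increasing function $w:[0,L_0]\to(0,r)$ with $w_0:=w(0)=\hat u(1)$, and a random
variable $\Theta\in[0,L_0]$ with the following properties. The function
$z(\theta)=\Prob(\Theta\ge\theta)$ is $C^1$ and positive on $[0,L_0]$, with
$0<-z'/z\le1/2$, and
\begin{align}
w(\theta)&=w_0+(1-w_0)\,\E[e^\Theta;\Theta<\theta], &
r&=w_0+(1-w_0)\,\E e^\Theta,\label{th1}\\
c(w(\theta))&=c(w_0)\,z(\theta), & W(r)&=c(w_0)\,\E\Theta.\label{th2}
\end{align}
\end{lemma}

{\em Proof.}
Solve $s'=s-\hat u(s)$, $s(0)=1$, up to the value $L_0$ at which $s=r$. Since
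$s'<s$, one has $L_0>\ln r$. Put $w=\hat u(s)$, $y=s-w$ and
$z=e^{-\theta}y/y(0)$. Then $z(0)=1$ and $-z'/z=\hat u'(s)$. Give $\Theta$ the
density $-z'$ on $[0,L_0)$ and the mass $z(L_0)$ at $L_0$. The identities
$w'=-y(0)e^\theta z'$ and $r=w(L_0)+y(L_0)$ yield (\ref{th1}). Next,
$\frac{d}{d\theta}G(s)=\mu(w)y=G(s)$, so $G(s)=G(1)e^\theta$ and
$c(w)=y/G(s)=c(w_0)z$. Finally $W(r)=\int_0^{L_0}c(w)\,d\theta$, which gives
(\ref{th2}).\qed\\

Passing the whole volume once through the bioreactor with $u=1$ takes the time
$c(1)$. We call it the \emph{plug-flow time}.

\begin{lemma}\label{rmu}
Under Assumption A1, the equation $W(r)=c(1)$ has a unique solution $r_\mu$,
and $4/3\le r_\mu<e$. For linear growth, $r_\mu=4/3$.
\end{lemma}

{\em Proof.}
For $s\le2$, concavity gives $G(s)\ge\mu(s/2)s/2\ge\mu(1)s^2/4$, with equality
when $\mu$ is linear. Hence $W(4/3)\le c(1)$, with equality in that case.

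Now take $r=e$ in Lemma \ref{theta}, so that $L_0>1$, and extend $w$ by the
value $r$ beyond $L_0$. Integrating $s'=s-w$ gives
$\int_0^\infty e^{-\theta}w\,d\theta=1$. The function $w$ is non-decreasing, and
the uniform law on $[0,1]$ is stochastically smaller than the standard
exponential law. Therefore $\int_0^1w\le1$, and Jensen's inequality gives
$W(e)>\int_0^1c(w)\ge c(1)$.\qed

\section{Consideration of compartments in series}

We take the pumped volume $\sigma=\int\mu(u)\,dt$ as the new clock. A control is
then a function $u$ on an interval $[0,L]$, the dynamics read
$p_iS_i'=S_{i+1}-S_i$, and the duration is $\int_0^Lc(u)\,d\sigma$.

This linear system is solved by residence times \cite{Danck}. Let
$E_1,\dots,E_n$ be independent standard exponential variables and
$Y_i=\sum_{j\ge i}p_jE_j$. Denote by $f_i$, $\bar F_i$ and $h_i=f_i/\bar F_i$ the
density, survival function and hazard rate of $Y_i$. We omit the index when
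$i=1$, and put $\Lambda=-\ln\bar F$. On $[0,\infty)$ one has
\begin{equation}\label{ident}
p_if_i=\bar F_i-\bar F_{i+1}\quad(\bar F_{n+1}=0),\qquad \sum_ip_if_i=\bar F .
\end{equation}
Extend $u$ by the value $r$ for $\sigma<0$, and write $v(a)=u(L-a)$ for
$a\ge0$. Then
\begin{equation}\label{repr}
S_i(\sigma)=\E\,u(\sigma-Y_i),\qquad
M:=\sum_ip_iS_i(L)=\int_0^\infty\bar F(a)v(a)\,da .
\end{equation}

By (\ref{repr}), a non-increasing control with values in $(0,r]$ satisfies
$u\le S_n\le\dots\le S_1$, and is thus admissible. In particular, any constant
$u<1$ reaches the target. An optimal control exists. Indeed, admissible controls
satisfy $u\le r$, so $L$ is bounded along a minimizing sequence. Along a
weak-$*$ convergent subsequence the states converge uniformly, the constraints
$0\le u\le S_1$ and $S_i(L)\le1$ are preserved, and the convex cost is lower
semicontinuous. The limit has finite cost, so it is positive almost everywhere.

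The next lemma collects standard consequences of log-concavity \cite{BP}.

\begin{lemma}\label{hazard}
The quotients $f_i/f$ are non-increasing on $(0,\infty)$, and $h\le h_i$. The
function $h$ is strictly increasing, with $h(0)=0$. There is a unique
$\tau=\tau(p)>0$ such that $\bar F(\tau)=e^{-\tau}$. One has $\tau>1$ and
$h(\tau)>1$, and $\Lambda(a)-a$ has the sign of $a-\tau$ for $a>0$.
\end{lemma}

{\em Proof.}
Each $f_i$ is log-concave, being a convolution of log-concave densities. With
$N=Y-Y_i\ge0$, the quotient $f(a)/f_i(a)=\E[f_i(a-N)/f_i(a)]$ is therefore
non-decreasing. The formula $1/h_i(a)=\int_0^\infty f_i(a+b)/f_i(a)\,db$ then
shows that $h\le h_i$ and that $h$ is non-decreasing. Since $h$ is analytic and
$h(0)=0$ (because $n\ge2$), it is strictly increasing.

Thus $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda'(0)=0$. It cannot
stay below the diagonal, because $\int_0^\infty e^{-\Lambda}=\E Y=1$. So it
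crosses the diagonal at a single $\tau>0$, with slope $h(\tau)>1$. Finally,
$\Lambda(Y)$ is a standard exponential variable, whence
$\Lambda(1)<\E\Lambda(Y)=1$ and $\tau>1$.\qed\\

The key observation is that, up to the pumped volume $L$, a cascade acts as a
single mixed tank of volume $1/h(L)$ followed by a random delay.

\begin{lemma}\label{tank}
Under Assumption A1, let $u$ be an admissible control on $[0,L]$ with duration
$t$. Put $\nu=1/h(L)$ and $K=\bar F-\nu f$. Then $K>0$ on $[0,L)$, $K<0$ on
$(L,\infty)$, and
\begin{equation}\label{key}
t\ge\nu\,[W(r)-W(S_1(L))]+\int_0^LK(a)\,c(v(a))\,da .
\end{equation}
In particular, $t>\nu W(r)$ if $S_1(L)\le1$.
\end{lemma}

{\em Proof.}
The formula $K=\bar F\,(1-\nu h)$ gives the sign of $K$, and shows that $K$
decreases from $1$ to $0$ on $[0,L]$. It is there the survival function of a
random variable $Z$ with density $f+\nu f'$. Let $x$ solve $\nu x'=u-x$,
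$x(0)=r$. An integration by parts gives
\[
\E\,x(L-Z)=\int_0^Lf(a)\,(x+\nu x')(L-a)\,da+\nu f(L)\,r
=\int_0^Lfv\,da+\bar F(L)\,r=S_1(L).
\]
By (\ref{hj}), $c(u)\ge-\nu\frac{d}{d\sigma}W(x)$. Using this on $[0,L-Z]$, one
obtains
\[
t\ge\nu\,[W(r)-W(x(L-Z))]+\int_0^Zc(v(a))\,da .
\]
Taking expectations and using the concavity of $W$ yields (\ref{key}).\qed

\begin{proposition}\label{mono}
Under Assumption A1, for every cascade, the function $r\mapsto T(r)/W(r)$ is
strictly decreasing on $(1,\infty)$.
\end{proposition}

{\em Proof.}
Let $u$, defined on $[0,L]$, be optimal for the ratio $r$. Put $\nu=1/h(L)$ and
$b=\hat u(r)$. For $\tilde r>r$, define $\delta>0$ by
\[
\int_L^{L+\delta}h=\ln\frac{\tilde r-b}{r-b},\qquad\mbox{so that}\qquad
\delta\le\nu\,\frac{\tilde r-r}{r-b}.
\]
Start at $\sigma=-\delta$ from the concentration $\tilde r$, apply the constant
$b$ on $[-\delta,0]$, and then apply $u$. By (\ref{repr}), the new
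concentrations satisfy, for $\sigma\in[0,L]$,
\begin{align*}
\tilde S_i(\sigma)-S_i(\sigma)
&=(\tilde r-b)\bar F_i(\sigma+\delta)-(r-b)\bar F_i(\sigma)\\
&=(r-b)\bar F_i(\sigma)\Big[\exp\Big(\int_L^{L+\delta}h
-\int_\sigma^{\sigma+\delta}h_i\Big)-1\Big].
\end{align*}
For $i=1$ this is non-negative, because $h$ increases. So the new control is
admissible. For $\sigma=L$ it is non-positive for every $i$, because $h\le h_i$.
So the new control reaches the target. Since $c(b)/(r-b)=W'(r)$, one gets
$T(\tilde r)\le T(r)+\nu(\tilde r-r)W'(r)$, and hence
\begin{equation}\label{step}
\ln T(\tilde r)-\ln T(r)\le\vartheta(r)\,(\tilde r-r)\,\frac{W'(r)}{W(r)},
\qquad\vartheta(r)=\frac{\nu W(r)}{T(r)} .
\end{equation}
Lemma \ref{tank} gives $\vartheta(r)<1$. Summing (\ref{step}) over finer and
finer partitions of an interval shows that $\ln T-\ln W$ is non-increasing. For
each $r$, (\ref{step}) also shows that this function is strictly smaller at
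every $\tilde r>r$ close enough to $r$. It is therefore strictly
decreasing.\qed

\begin{proposition}\label{lower}
Under Assumption A1, for every cascade and every $r>1$,
\[
T(r)\ge\min\{W(r),\,c(1)\}.
\]
For $n$ equal compartments, $\limsup_{n\to\infty}T(r)\le c(1)$.
\end{proposition}

{\em Proof.}
Take an optimal control, with the notation of Lemma \ref{tank}. If $\nu\ge1$,
that lemma gives $T(r)>W(r)$, so assume $\nu<1$. Let
$\ell(s)=c(1)+c'(1)(s-1)$. One has $\ell\le c$ by convexity, and
$\ell(M)\ge c(1)$ because $M\le1$. Recall that $v=r$ on $(L,\infty)$.

If $\ell(r)\le0$, then (\ref{repr}) gives
\[
T(r)\ge\int_0^L\bar F\,c(v)\ge\int_0^\infty\bar F\,\ell(v)=\ell(M)\ge c(1).
\]
If $\ell(r)>0$, write $s=S_1(L)\le1$. The sign of $K$ gives
\[
\int_0^LK\,c(v)\ge\int_0^\infty K\,\ell(v)=\ell(M)-\nu\ell(s),
\]
so that $T(r)\ge\nu W(r)+c(1)-\nu\,(W+\ell)(s)$ by (\ref{key}). On $(0,1]$ one
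has $W'\ge W'(1)=-c'(\hat u(1))\ge-c'(1)$. Hence $W+\ell$ is non-decreasing
there, and $(W+\ell)(s)\le c(1)$. We conclude that
$T(r)\ge\nu W(r)+(1-\nu)c(1)$.

For equal compartments, fix $b\in(0,1)$ and $L>1$. The constant control $b$
gives $\max_iS_i(L)=b+(r-b)\bar F(L)$, which tends to $b$ by the law of large
numbers. Thus $\limsup T(r)\le Lc(b)$, and we let $b$ and $L$ tend to $1$.\qed

\begin{remark}
Taking formally $\mu\equiv1$ amounts to flushing the resource with pure water.
The cascade then needs the volume $\Lambda^{-1}(\ln r)$, and the mixed resource
needs $\ln r$. Proposition \ref{lower} reduces to the classical bound
$\bar F(a)\ge e^{-a}$, $a<1$, for laws with mean one and increasing hazard rate
\cite{BM}. Flushing the cascade takes no more water than flushing the mixed
resource exactly when $r\ge e^{\tau(p)}$.
\end{remark}

\section{The critical pollution ratio}

Let $\tau^\star=1.2564\ldots$ be the positive root of $e^x=1+2x$, so that
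$e^{\tau^\star}=3.5128\ldots$ We first bound $\tau(p)$. Crossing points of this
kind were studied in \cite{DP}. The bound $3/2$ follows from
\cite[Theorem 1]{RS}, and a bound close to $1.30$ follows from the work of
Sz\'ekely and Bakirov on Gaussian quadratic forms \cite{SB}. We need the exact
value, which we obtain by adapting their variational method.

\begin{lemma}\label{taustar}
For every cascade, $\tau(p)\le\tau^\star$, with equality exactly for
$p=(\frac12,\frac12)$.
\end{lemma}

{\em Proof.}
Write $x=\tau^\star$ and $H(p)=\Prob(\sum p_iE_i>x)$. This function is continuous
on the closed simplex and equals $e^{-x}$ at the vertices. Take a maximizer and
discard its zero weights, leaving $m$ of them. By Lemma \ref{hazard}, it is
enough to show that either $m=1$, or the weights are $(\frac12,\frac12)$, in
which case $H=(1+2x)e^{-2x}=e^{-x}$.

\emph{Two weights.} For the weights $\frac12\pm d$ with $0<d<\frac12$, one has
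$2d\,(H-e^{-x})=N(d)$, where
\[
N(d)=\chi(\tfrac12+d)-\chi(\tfrac12-d)-2de^{-x},\qquad\chi(y)=ye^{-x/y}.
\]
Here $N(0)=N'(0)=N(\frac12)=0$. Since $\chi''(y)=x^2y^{-3}e^{-x/y}$, the sign of
$N''(d)$ is that of
\[
\frac1{2d}\ln\frac{\chi''(\frac12+d)}{\chi''(\frac12-d)}
=\sum_{j\ge0}\Big(4x-\frac6{2j+1}\Big)(2d)^{2j},
\]
which increases from $4x-6<0$ to $+\infty$. So $N$ is strictly concave and then
convex, and is negative on $(0,\frac12)$. Unequal weights are thus excluded.

\emph{Optimality conditions for $m\ge3$.} For a density $g$, denote by $g^y$ its
convolution with the exponential density of mean $y$, so that $g^y+y(g^y)'=g$.
Put $D(y_1,y_2)=(f^{y_1y_2})'(x)$. Differentiating Laplace transforms gives
\[
\partial_iH=f^{p_i}(x),\qquad\partial_i^2H=-2D(p_i,p_i),\qquad
\partial_i\partial_jH=-D(p_i,p_j)\quad(i\ne j).
\]
Hence $\partial_iH-\partial_jH=(p_j-p_i)D(p_i,p_j)$. For $i\ne j$, the first and
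second order conditions for a transfer between $p_i$ and $p_j$ give
\begin{equation}\label{opt}
D(p_i,p_j)=0\ \mbox{ if }p_i\ne p_j,\qquad
D(p_i,p_j)\ge0\ \mbox{ if }p_i=p_j .
\end{equation}
If all weights are equal, (\ref{opt}) says that $x$ is at most the mode
$(m+1)/m$ of the gamma density $f^{p_1p_1}$. This forces $m=3$.

Otherwise, let $\xi>\eta$ be two of the weights and $g=f^{\xi\eta}$. This density
is log-concave with $g'(x)=0$, so it is maximal at $x$. For $y>0$ one therefore
has $U(y):=(g^y)'(x)=(g(x)-g^y(x))/y>0$ and $(g^y)''(x)=-U(y)/y$. From
$f^{\xi y}=g^y+\eta(g^y)'$ and $f^{\eta y}=g^y+\xi(g^y)'$ we get
\[
D(\xi,y)=(1-\eta/y)U(y),\qquad D(\eta,y)=(1-\xi/y)U(y).
\]
By (\ref{opt}), no third value occurs and $\eta$ is not repeated. The weights are
thus $(\xi,\dots,\xi,\eta)$, with $k=m-1$ copies of $\xi$ and $k\xi+\eta=1$.

Put $A=(k+1)\xi U(\xi)$ and $B=2\eta U(\eta)$. The second order condition in the
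direction $(-1,\dots,-1,k)$ reads $(k+1)D(\xi,\xi)+2kD(\eta,\eta)\ge0$, that is,
$B/A\le\eta^2/(k\xi^2)$. Laplace transforms also give the identity
$a\,g(a)=(k+1)\xi g^\xi(a)+2\eta g^\eta(a)$. Its derivative and its value at
$a=x$ are
\[
g(x)=A+B,\qquad x\,g(x)=(1+\xi+\eta)g(x)-\xi A-\eta B .
\]
With $q=\eta/\xi<1$, it follows that
\[
0.256<x-1=\frac{\eta A+\xi B}{A+B}\le\frac{\xi\eta}{k\xi^2+\eta^2}
=\frac{q}{k+q^2}.
\]
The last quotient increases with $q\in(0,1]$. It is less than $1/4$ if $k\ge3$,
and less than $0.255$ if $k=2$ and $q\le3/5$.

\emph{The remaining case.} We are left with the weights $(\xi,\xi,\eta)$ and
$3/5<\eta/\xi\le1$, so that $\eta>3/13$ and $\xi-\eta<2/13$. Then $Y$ has the law
of $\Gamma X$, where $\Gamma$ is a gamma variable of shape $3$ and
$X=\xi-(\xi-\eta)\beta$, with $\beta$ an independent beta variable of parameters
$(1,2)$. One has $X\ge\eta$, $\E X=1/3$ and
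${\rm Var}\,X=(\xi-\eta)^2/18<0.0014$. Moreover $H=\E\Phi(X)$, where
$\Phi(y)=\Prob(\Gamma>x/y)$. For $y\ge3/13$ one has $\zeta=x/y<5.45$, and since
$\zeta^5e^{-\zeta}\le5^5e^{-5}<21.1$,
\[
\Phi''(y)=\frac{\zeta^5e^{-\zeta}(\zeta-4)}{2x^2}<10 .
\]
Taylor's formula gives $H<\Phi(1/3)+0.007$. On the other hand, $e^x=1+2x$ gives
$e^{-x}-\Phi(1/3)=e^{-3x}(x-x^2/2)>0.01$. Hence $H<e^{-x}$, which is impossible
at a maximizer.\qed\\

For $d\ge0$, we define $\omega(d)=d-1+e^{-d}$. The next lemma limits the fraction
of the water that crosses the cascade quickly. Its last step is the usual
exponential bound for laws that are ``new better than used in expectation''
\cite{BP}.

\begin{lemma}\label{left}
Let $\nu=1/h(\tau)\in(0,1)$ and $\kappa=1-\nu$. Then
$\Lambda(\kappa d)\le\frac\kappa\nu\,\omega(d)$ for $0\le d\le\tau$.
\end{lemma}

{\em Proof.}
Let $I(a)=\int_a^\infty\bar F$. By (\ref{ident}), $I=\sum p_i\bar F_i$ and
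\[
\frac{\bar F-I}{f}=\sum_{j<i}p_ip_j\frac{f_j}{f},
\]
which is non-increasing by Lemma \ref{hazard}. On $[\tau,\infty)$ one has
$\bar F\le\nu f$, so $I(\tau)\le\nu\bar F(\tau)$ and
$(\bar F-I)(\tau)\ge\kappa\bar F(\tau)=\kappa\nu f(\tau)$. Consequently
$\bar F-I\ge\kappa\nu f$ on $[0,\tau]$.

Put $K=\bar F-\nu f$ and $N=I-\nu\bar F$, so that $N'=-K$ and $N(0)=\kappa$. The
last inequality reads $\kappa N'+N\le0$, whence $N(a)\le\kappa e^{-a/\kappa}$ on
$[0,\tau]$. On this interval $K\ge0$, so $\nu h=1-K/\bar F\le1-K$. Integrating,
one obtains $\nu\Lambda(a)\le a-\kappa+N(a)\le\kappa\,\omega(a/\kappa)$.\qed

\begin{lemma}\label{gain}
Under Assumption A1, let $r\ge e^\tau$ and let $\Theta$ be given by Lemma
\ref{theta}. Then $L_0>\tau$,
\[
\E[e^\Theta;\Theta<\tau]<1\qquad\mbox{and}\qquad
J:=\E\big[e^\Theta\omega((\tau-\Theta)_+)\big]<\E(\Theta-\tau)_+ .
\]
\end{lemma}

{\em Proof.}
Put $R=e^\tau$, so that $R<3.6$ by Lemma \ref{taustar}. By (\ref{th1}),
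$\E e^\Theta>r\ge R$, and hence $L_0>\tau$. On $[0,\tau]$, the function
$\theta\mapsto\E[e^\Theta;\Theta<\theta]+e^\theta z(\theta)(e^{(\tau-\theta)/2}-1)$
has derivative
\[
e^\theta\big(z'+\tfrac12z\big)\big(e^{(\tau-\theta)/2}-2\big)\le0 .
\]
Therefore $\E[e^\Theta;\Theta<\tau]\le\sqrt R-1<1$.

Choose $\theta_1\in(\tau,L_0)$ such that $X=e^{\min(\Theta,\theta_1)}/R$ has mean
one. This variable is not constant. Since $z(\theta)\ge e^{-\theta/2}$,
\[
R=1+\int_0^{\theta_1}e^\theta z\,d\theta\ge2e^{\theta_1/2}-1,
\qquad\mbox{so}\qquad X\le\frac{(R+1)^2}{4R}<\frac32 .
\]
We use two elementary inequalities. First, $\ln y\ge2\frac{y-1}{y+1}\ge\frac45(y-1)$
on $[1,\frac32]$. Second, $\omega(\ln y)\le\frac29(y-1)$ for $y\ge1$: the
difference $\frac29(y-1)-\omega(\ln y)$ has derivative $(2y-3)(y-3)/(9y^2)$,
vanishes at $1$, and equals $\frac{10}9-\ln3>0$ at $3$. Hence
\[
J\le\frac{2R}9\,\E(1-X)_+=\frac{2R}9\,\E(X-1)_+<\frac45\,\E(X-1)_+
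\le\E(\ln X)_+\le\E(\Theta-\tau)_+ ,
\]
as claimed.\qed\\

We now build controls for the cascade out of the values $w(\theta)$ used for the
mixed resource. Let $(A_\theta)_{0\le\theta\le L_0}$ be an increasing family of
compact intervals with continuous endpoints, such that $A_{L_0}=[0,L]$. For
$a\in[0,L]$, set
\begin{equation}\label{control}
u(L-a)=v(a)=w\big(\min\{\theta:a\in A_\theta\}\big).
\end{equation}
By Lemma \ref{theta}, $v(a)=w_0+(1-w_0)\E[e^\Theta;a\notin A_\Theta]$ for all
$a\ge0$, and $c(v(a))=c(w_0)\Prob(a\in A_\Theta)$ for $a\le L$. Taking $\Theta$
independent of $Y$, the duration $t$ and the final concentration are therefore
\begin{equation}\label{perf}
t=c(w_0)\,\E|A_\Theta|,\qquad
S_1(L)=w_0+(1-w_0)\,\E[e^\Theta;Y\notin A_\Theta].
\end{equation}

\begin{proposition}\label{upper}
Fix a cascade $p$ and $r>1$. The inequality $T(r)<W(r)$ holds for every growth
law satisfying Assumption A1 if and only if $r\ge e^{\tau(p)}$.
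\end{proposition}

{\em Proof.}
Assume $r\ge e^\tau$. With the notation of Lemmas \ref{left} and \ref{gain}, we
use the control (\ref{control}) with
\[
A_\theta=\big[\,\kappa(\tau-\theta)_+\,,\ \kappa\tau+\nu\theta+\kappa J\,\big].
\]

\emph{Duration.} One has $|A_\theta|=\theta+\kappa J-\kappa(\theta-\tau)_+$. By
(\ref{th2}), (\ref{perf}) and Lemma \ref{gain},
\[
t-W(r)=c(w_0)\,\kappa\,\big[J-\E(\Theta-\tau)_+\big]<0 .
\]

\emph{Final concentration.} Put $\gamma=\kappa/\nu$. The convex function
$\Lambda$ lies above its tangent at $\tau$, so
$\Lambda(\kappa\tau+\nu\theta+\kappa J)\ge\theta+\gamma J$. Together with Lemma
\ref{left}, this gives
\[
\E[e^\Theta;Y\notin A_\Theta]\le e^{-\gamma J}
+\E\big[e^\Theta\big(1-e^{-\gamma\omega(\tau-\Theta)}\big);\Theta<\tau\big].
\]
The measure $e^\theta\,\Prob(\Theta\in d\theta)$ on $[0,\tau)$ has mass less than
one, by Lemma \ref{gain}. Complete it to a probability by a mass at
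$\theta=\tau$, where $\omega(\tau-\theta)=0$. Jensen's inequality for the concave
function $y\mapsto1-e^{-\gamma y}$ then bounds the last expectation by
$1-e^{-\gamma J}$. Hence $S_1(L)\le1$.

\emph{Target and admissibility.} The control is non-increasing on
$(-\infty,L-\kappa\tau]$. On $[L-\kappa\tau,L]$ it is at most $w(\tau)$, and
$w(\tau)<1$ by (\ref{th1}) and Lemma \ref{gain}. So $u-1$ is positive up to some
instant and non-positive afterwards. Now
\[
\frac{d}{d\sigma}\big[e^{\sigma/p_i}(S_i-1)\big]
=\frac{e^{\sigma/p_i}}{p_i}\,(S_{i+1}-1).
\]
By downward induction on $i$, the concentration $S_i$ cannot reach $1$ before
$S_{i+1}$ is at most $1$, and stays at most $1$ afterwards. Stop the control at
the first $L'\le L$ such that $S_1(L')=1$. All the concentrations are then at
most $1$. On $[0,L']$ the control is admissible: during the first phase because
it is non-increasing, and during the second because $u<1\le S_1$. Thus
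$T(r)\le t<W(r)$.

Conversely, assume $r<e^\tau$. A control that reaches the target satisfies
$r\bar F(L)\le1$, so $L\ge\Lambda^{-1}(\ln r)>\ln r$. For the Monod law
$\mu(s)=s/(k+s)$ one has $c\ge1$, and hence $T(r)\ge\Lambda^{-1}(\ln r)$. On the
other hand, $G(s)=(\sqrt{k+s}-\sqrt k)^2$, so $W(r)\to\ln r$ as $k\to0$. For
small $k$, one obtains $T(r)>W(r)$.\qed\\

We can now answer the question of the introduction.

\begin{proposition}\label{main}
Under Assumption A1, for every cascade $p$ there is a unique number
$\rho=\rho(\mu,p)>1$ such that
\[
T(r)>W(r)\ \mbox{ for }1<r<\rho,\qquad T(r)<W(r)\ \mbox{ for }r>\rho .
\]
Its extreme values, over all cascades of any length and over all growth laws
satisfying Assumption A1, are
\[
\inf_p\rho(\mu,p)=r_\mu\in[\tfrac43,e),\qquad
\sup_\mu\rho(\mu,p)=e^{\tau(p)}\in(e,e^{\tau^\star}].
\]
In particular,
\[
\frac43\le\rho(\mu,p)\le e^{\tau^\star}=3.5128\ldots
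\]
and neither constant can be improved.
\end{proposition}

{\em Proof.}
The quotient $T/W$ is strictly decreasing by Proposition \ref{mono}. It is at
least one at $r_\mu$ by Proposition \ref{lower}, and less than one at
$e^{\tau(p)}$ by Proposition \ref{upper}. This gives $\rho$, with
$r_\mu\le\rho\le e^{\tau(p)}$.

If $r>r_\mu$, then $W(r)>c(1)$. By Proposition \ref{lower}, a large number of
equal compartments then gives $T(r)<W(r)$, so $\rho\le r$. If $r<e^{\tau(p)}$,
the end of the preceding proof gives a Monod law with $\rho\ge r$. The ranges of
$r_\mu$ and $\tau(p)$ come from Lemmas \ref{rmu}, \ref{hazard} and
\ref{taustar}. The constant $4/3$ is approached with linear growth and many equal
compartments. The constant $e^{\tau^\star}$ is approached with two equal
compartments and Monod laws with $k\to0$.\qed\\

Finally, let $T^\sharp(r)$ be the minimal time under the narrower constraint
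$0<u\le S_n$ of \cite{GHRR}.

\begin{proposition}\label{narrow}
Under Assumption A1, for every cascade, $T^\sharp(r)>W(r)$ when $1<r<r_\mu$, and
$r_\mu$ is the largest number with this property for all cascades. When
$r\ge4.38$, one has $T^\sharp(r)<W(r)$, and a non-increasing flow rate is enough
to achieve this.
\end{proposition}

{\em Proof.}
The constraint $u\le S_n$ preserves the order $S_n\le\dots\le S_1$, so
$T^\sharp\ge T$. The first claim follows from Proposition \ref{main}. It is sharp
because the second part of Proposition \ref{lower} only uses constant controls.

Put $y_0=1-w_0=\mu(w_0)/\mu'(w_0)$. Bounding $\mu$ by its tangent at $w_0$ gives
$G(s)\le\mu(w_0)(s-1+2y_0)^2/(4y_0)$. For $r\ge4.38$, one deduces
\[
\E\Theta=\mu(w_0)W(r)\ge\frac{2(r-1)}{r-1+2y_0}\ge\frac{2(r-1)}{r+1}
>\tau^\star\ge\tau .
\]
Take $A_\theta=[0,\Lambda^{-1}(\theta)]$ in (\ref{control}). The control is
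non-increasing, and (\ref{perf}) gives $S_1(L)=1$. Since $\Lambda^{-1}$ is
concave, the duration satisfies
$t\le c(w_0)\Lambda^{-1}(\E\Theta)<c(w_0)\E\Theta=W(r)$.\qed

\section{Discussion and numerical examples}

Within the model (\ref{model}) and under Assumption A1, the results give the
following rules.\\
1. If less than $25\%$ of the pollutant has to be removed, the perfectly mixed
resource is faster to treat than any cascade.\\
2. If at least $71.6\%$ has to be removed, every cascade is faster than the mixed
resource. The time $W(r)$ is then an upper estimate of the minimal time that
needs no knowledge of the compartments. With $77.2\%$, the same holds for
non-increasing flow rates.\\
3. In between, two tests are available. Mixing is better if $r<r_\mu$, which
involves the bacteria only. The cascade is better if $r\ge e^{\tau(p)}$, which
involves the geometry only and can be checked with a passive tracer.\\
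4. For a fixed prescribed level, a cascade that is faster at some initial
concentration remains faster at all higher ones, and its relative gain
increases.\\

For the Monod law, let $k$ be the half-saturation constant divided by the
prescribed level. Solving the scalar equations $W(r)=c(1)$ and
$\bar F(\tau)=e^{-\tau}$ gives the following rounded values.
\begin{center}
\begin{tabular}{c|cccc}
growth law & $k=0.1$ & $k=1$ & $k=10$ & linear\\ \hline
$r_\mu$ & $1.90$ & $1.48$ & $1.35$ & $4/3$
\end{tabular}\\[3mm]
\begin{tabular}{c|cccc}
cascade & $(0.1,0.9)$ & $(0.4,0.6)$ & $(1/2,1/2)$ & $(1/3,1/3,1/3)$\\ \hline
$e^{\tau(p)}$ & $2.89$ & $3.47$ & $3.51$ & $3.34$
\end{tabular}
\end{center}
The examples discussed in \cite{GHRR} have $r=10$ and $r=100$. By Proposition
\ref{narrow}, inhomogeneity shortens the treatment at these ratios for every
cascade and every growth law satisfying Assumption A1.

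Our proofs rely on a uniform initial pollution, on compartments in series and on
the concavity of $\mu$. They do not cover dead zones or substrate inhibition.
Under the narrower constraint $u\le S_n$, we have not determined the best upper
constant, which lies between $3.5128\ldots$ and $4.38$, nor whether
$T^\sharp/W$ is monotonic.

\end{document}
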